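\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\N{\mathbb{N}}\def\R{\mathbb{R}}\def\C{\mathbb{C}}
\def\<{\langle}\def\>{\rangle}\def\diag{\mathrm{diag}}\def\LL{\mathcal{L}}
\newcommand{\hd}[1]{\vspace{4mm}\noindent\textbf{#1}}
\title{Simple variance functions of arbitrary degree in $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial variance function in $\R^n$ is called simple if its leading term has the form $a(m)mm^T$. Casalis classified those of degree two, and Hassairi and Letac study a class of degree three. We prove that in every degree $d\geq3$ a simple variance function is built, up to an affinity, from one polynomial in one variable and from Casalis families attached to some of its roots. For families on $\N^n$ charging $0$ and the unit vectors this gives a single closed formula. Such a family with a polynomial variance function, simple or not, is a product of families given by this formula as soon as the determinant of its variance function has no multiple factor. A sufficient condition for existence provides indecomposable infinitely divisible families of every degree $d\geq2$ in every dimension.

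\vspace{4mm}\noindent\textit{Keywords}: Bezoutian, classification of natural exponential families, counting distributions, polynomial variance functions.
\end{abstract}

\section{Introduction}
\subsection{Description}
On the real line, polynomial variance functions are plentiful. Morris \cite{Mor} and Letac and Mora \cite{LM} list those of degree at most three, and by a theorem of Bar-Lev \cite{BL} every nonzero polynomial $mR(m)$ with nonnegative coefficients is a variance function (see also \cite{BBE,BLR,BL2}). In $\R^n$ a variance function must satisfy an overdetermined differential system, equation \eqref{INT} below, and the classifications concern low degrees. Casalis has treated the homogeneous quadratic case \cite{C1} and the simple quadratic case $amm^T+B(m)+C$ \cite{C2}. Hassairi \cite{Has} and Hassairi and Letac \cite{HL} reach degree three by letting $G=GL(n+1,\R)$ act on the simple quadratic families, and they find $n+3$ orbits. Their variance functions of degree three have a leading term $a(m)mm^T$ with $a$ linear.

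This paper keeps the leading term $a(m)mm^T$ and removes every other restriction, on the degree and on the lower terms. The idea is to look at the variance function from infinity. There \eqref{INT} produces a family of straight lines, and along a line an asymptotic relation between polynomials is an identity. It follows that the graph of the cumulant function is swept out by translating a fixed curve. We obtain the following results.
\begin{itemize}
\item In every degree $d\geq3$ we find all the polynomial solutions of \eqref{INT} with such a leading term which are positive definite somewhere (Theorem 4.1).
\item For a family on $\N^n$ charging $0$ and the unit vectors, the solution is
\begin{equation}\label{DD}
V_{ij}(m)=\delta_{ij}m_i+m_im_j\sum_{q\geq0}\ \sum_{k_1,\ldots,k_q=1}^n R[\eta_i,\eta_j,\eta_{k_1},\ldots,\eta_{k_q}]\prod_{l=1}^qR(\eta_{k_l})m_{k_l},
\end{equation}
where $R$ is a real polynomial, $\eta\in\R^n$, and the brackets are divided differences (Theorem 5.1).
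\item Conversely, if $\eta$ and the coefficients of $R$ are nonnegative, then \eqref{DD} is the variance function of an infinitely divisible family (Theorem 5.2). For $n\geq2$ and $d\geq4$ the $G$-orbits obtained in this way depend on $n+d-3$ real parameters.
\item For the same kind of families on $\N^n$, suppose only that $V$ is a polynomial and that $\det V$ has no multiple factor. Then the family is a product of families \eqref{DD} (Theorem 6.4).
\end{itemize}

The normal form that we reach is known in another subject. With arbitrary functions in place of our polynomial, it is the toric case of the K\"ahler metrics with a Hamiltonian $2$-form of Apostolov, Calderbank and Gauduchon \cite{ACG}, which extend the Bochner--K\"ahler metrics of Bryant \cite{Bry}. The diagonalization in Section 4.1 parallels their local classification. What is proved here is that polynomial variance functions are forced into this form, and that it carries probability distributions in every degree.

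We do not decide for every solution whether a positive measure exists. Theorem 4.2 reduces this question to a subclass, which for $n=1$ consists of all polynomials.

\subsection{Contents.}
Section 1.3 fixes the notation. Section 2 constructs the solutions. Section 3, which is the core of the paper, finds the lines. Section 4 proves the classification and draws the consequences for existence and for the action of $G$. Section 5 deals with the families on $\N^n$, and Section 6 with the non simple ones among them.

\subsection{Basics for natural exponential families.}
We follow the notation of \cite{HL}. Let $\mu$ be a positive measure on $\R^n$, not concentrated on an affine hyperplane, whose Laplace transform $e^{k}$ is finite on an open set. It generates the natural exponential family (NEF) $F$ of the probabilities $e^{\<\theta,x\>-k(\theta)}\mu(dx)$. The mean $m=k'(\theta)$ runs through an open set $M_F$. The variance function $V_F(m)=k''(\theta)$ is real-analytic, and its restriction to any open set determines $F$. We say that $V$ \emph{is a variance function near} $m^0$ if $V=V_F$ near $m^0$ for some $F$ with $m^0\in M_F$.

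Since $k'''$ is symmetric, a variance function satisfies
\begin{equation}\label{INT}
\<V'(m)(V(m)x)\,y,z\>\ \mbox{ is symmetric in }x,y,z\in\R^n.
\end{equation}
For a symmetric matrix $V$, this says that the vector fields $X_x(m)=V(m)x$ commute. Where $V$ is invertible, it also says that the form $V^{-1}dm$ is closed. Locally there are then $\theta$ and $k$ such that
\begin{equation}\label{TK}dm=V\,d\theta,\qquad dk=\<m,d\theta\>.\end{equation}

\hd{Definition 1.1.} A polynomial map $V$ from $\R^n$ to the symmetric matrices of order $n$ is \emph{admissible} if it satisfies \eqref{INT} and is positive definite at some point. It is \emph{simple of degree} $d\geq2$ if its homogeneous part of highest degree is $a(m)mm^T$, where $a\neq0$ is a homogeneous polynomial of degree $d-2$.

\vspace{2mm}
Both properties are preserved by the affinities, which replace $V(m)$ by $AV(A^{-1}(m-b))A^T$. For a rational function of $t$, the symbol $[t^{-1}]$ denotes the coefficient of $t^{-1}$ in its expansion at infinity, that is, the sum of its residues in $\C$.

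\section{The Bezout forms}
\subsection{Definition}
Take the following data.
\begin{itemize}
\item Integers $r\geq1$, $d\geq2$, and a real polynomial $f$ of degree $r+d-1$.
\item Distinct real roots $\eta_1,\ldots,\eta_h$ of $f$, with $h\geq0$, and signs $\epsilon_i=\pm1$.
\item For each $i\leq h$, an admissible function on $\R^{n_i}$ of the form
$$V_i(y)=\epsilon_if'(\eta_i)\,yy^T+B_i(y)+C_i,$$
with $B_i$ linear and $C_i$ constant.
\end{itemize}
Let $n=r+n_1+\cdots+n_h$. We write a point of $\R^n$ as $m=(P,z_1,\ldots,z_h)$, where $z_i\in\R^{n_i}$ and $P(X)$ is a monic polynomial of degree $r$, identified with its $r$ lower coefficients. The first component of a tangent vector is thus a polynomial of degree $<r$. Put
$$s_i=\epsilon_iP(\eta_i),\qquad w(t)=\Big(-\frac{P(X)-P(t)}{X-t},\ \frac{z_1}{t-\eta_1},\ldots,\frac{z_h}{t-\eta_h}\Big).$$

\hd{Definition 2.1.} The \emph{Bezout form} with these data is
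\begin{equation}\label{BEZ}
\boxed{V(m)=[t^{-1}]\,\frac{f(t)}{P(t)}\,w(t)w(t)^T+\diag\big(0,B_1(z_1)+s_1C_1,\ldots,B_h(z_h)+s_hC_h\big).}
\end{equation}

This is a polynomial in $m$, because $P$ is monic. Suppose that the roots $\xi_1,\ldots,\xi_r$ of $P$ are simple and different from the $\eta_i$. Then the $\xi_j$ and the $y_i=z_i/s_i$ are local coordinates, and
$$p_j:=w(\xi_j)=\partial m/\partial\xi_j.$$
Summing the residues at the $\xi_j$ and at the $\eta_i$ gives
\begin{equation}\label{SEP}
V(m)=\sum_{j=1}^r\frac{f(\xi_j)}{P'(\xi_j)}\,p_jp_j^T+\diag\big(0,s_1V_1(y_1),\ldots,s_hV_h(y_h)\big).
\end{equation}
We call $m$ a \emph{positive point} if, in addition, the $\xi_j$ are real, the numbers $f(\xi_j)/P'(\xi_j)$ and $s_i$ are positive, and the $V_i(y_i)$ are positive definite. At such a point $V$ is positive definite.

\hd{Example 2.1.} For $h=0$, formula \eqref{SEP} is the classical Bezout matrix of $P$ and of the remainder of $f$ modulo $P$. For $n=r=1$ it reduces to $V(m)=f(-m)$, an arbitrary polynomial of degree $d$.

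\subsection{The cumulant function of a Bezout form}
Let $\theta_i$ and $k_i$ be associated with $V_i$ by \eqref{TK}.

\hd{Proposition 2.1.} A Bezout form satisfies \eqref{INT} and is simple of degree $d$. Its functions $\theta$ and $k$ are given by the following equality of affine functions of $x=(Q,x_1,\ldots,x_h)\in\R^n$:
\begin{equation}\label{CUM}
\<\theta,x\>-k=-\sum_{j=1}^r\int^{\xi_j}\frac{Q(t)}{f(t)}\,dt+\sum_{i=1}^h\big(\<\theta_i,x_i\>-\epsilon_iQ(\eta_i)k_i(\theta_i)\big).
\end{equation}

\hd{Proof.} Work on a small open set where the $\xi_j$ are real and simple, $f(\xi_j)\neq0$, and the $V_i(y_i)$ are invertible. Define $\theta,k$ by \eqref{CUM} and differentiate with $x$ fixed:
$$\<d\theta,x\>-dk=-\sum_j\frac{Q(\xi_j)}{f(\xi_j)}d\xi_j+\sum_i\<d\theta_i,x_i-\epsilon_iQ(\eta_i)y_i\>.$$
The right side vanishes for $x=m$, so $dk=\<m,d\theta\>$. Its linear part shows that the $i$th block of $d\theta$ is $d\theta_i$ and that $\<d\theta,p_j\>=P'(\xi_j)d\xi_j/f(\xi_j)$. By \eqref{SEP},
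$$V\,d\theta=\sum_jp_j\,d\xi_j+(0,s_1dy_1,\ldots,s_hdy_h)=dm.$$
Hence \eqref{INT} holds on an open set, and so everywhere.

For the degree, fix a generic $m$, call $\sigma$ the coefficient of $X^{r-1}$ in $P$, and evaluate \eqref{SEP} at $sm$ with $s\to\infty$. One root satisfies $\xi_1\sim-s\sigma$, and $p_1\to-m/\sigma$. The other roots have distinct finite limits, so for them $P'(\xi_j)$ has exact order $s$ and $p_j=O(s)$. Thus all the terms of \eqref{SEP} are $O(s)$, except the first. The first is equivalent to $f_0s^d(-\sigma)^{d-2}mm^T$, where $f_0$ is the leading coefficient of $f$. \hfill$\Box$

\section{The lines of a simple variance function}
In this section $n\geq2$, and $V$ is admissible and simple of degree $d\geq3$.

\subsection{The behaviour at infinity}
\hd{Proposition 3.1.} There exist analytic maps $p,q,\theta_0$ from an open subset of $\R^{n-1}$ to $\R^n$ with the following properties. The vectors $p,\partial_1p,\ldots,\partial_{n-1}p$ form a basis of $\R^n$. The vectors $\alpha_i=\partial_i\theta_0$ form a basis of $p^\perp$. We have $a(p)\neq0$, the matrix $V(\xi p+q)$ is invertible for large $\xi$, and for all real $\xi$
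\begin{equation}\label{LINE}V(\xi p+q)\,\alpha_i=\xi\,\partial_ip+\partial_iq.\end{equation}

\hd{Proof.} \textsc{Coordinates at infinity.} Write $m=t^{-1}p(y)$ with $p(y)=(1,y)$ and $y\in\R^{n-1}$. A homogeneous polynomial vector field of degree $j$ has a $t$-component $t^{2-j}c(y)$ and a $y$-component $t^{1-j}\tilde c(y)$, with $c,\tilde c$ polynomial. The field $m$ itself is $-t\partial_t$. Since $V$ is simple, $t^{d-2}X_{e_1}$ is therefore polynomial in $(t,y)$, and its $t$-component at $t=0$ is $-a(p(y))$.

Near a point of $\{t=0\}$ where $a(p(y))\neq0$, this field is transversal to $\{t=0\}$. So it has an analytic first integral $v=y+O(t)$ with values in $\R^{n-1}$. An integration in $t$ gives $\tau=t^{d-1}U(t,v)$, with $U$ analytic and without zeros, such that $X_{e_1}\tau=1$. For small $t>0$ the pair $(\tau,v)$ is a system of coordinates in which $X_{e_1}=\partial_\tau$. All the fields $X_x$ commute with $\partial_\tau$, whence
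\begin{equation}\label{FIELD}X_x=c_x(v)\,\partial_\tau+\sum_iZ_x^i(v)\,\partial_{v_i}\end{equation}
with analytic coefficients. As $\det V\not\equiv0$, we may restrict $v$ to a small ball on which these fields span the tangent space. Then $\theta=\tau e_1+\theta_0(v)$. With $\alpha_i=\partial_i\theta_0$ we have $Ve_1=\partial_\tau m$ and $V\alpha_i=\partial_{v_i}m$, and $(e_1,\alpha_1,\ldots,\alpha_{n-1})$ is a basis.

\textsc{The trajectories of $X_{e_1}$ are almost straight.} In the coordinates $(t,v)$, the field $\partial_\tau$ is $t^{2-d}\partial_t$ times an analytic function without zeros. The field $\partial_{v_i}$, taken at fixed $\tau$, is the derivative at fixed $t$ plus an analytic multiple of $t\partial_t$. The symmetry of $V$ gives $\partial_\tau\<\alpha_i,m\>=\partial_{v_i}(1/t)$. Hence $\partial_t\<\alpha_i,m\>$ is $t^{d-3}$ times an analytic function.

As $d\geq3$, the function $\<\alpha_i,m\>$ has a limit when $t\to0$. In particular $\alpha_i\perp p(v)$. Let $q(v)$ be the vector with first coordinate $0$ for which the $\<\alpha_i,q\>$ are these limits. Then
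$$m=t^{-1}p(v)+q(v)+t^{d-2}\rho(t,v)$$
with $\rho$ analytic. Consequently, with scalar coefficients in front of $p$,
\begin{equation}\label{EST}
\partial_\tau m=O(t^{-d})\,p+O(t^{-1}),\qquad \partial_{v_i}m=t^{-1}\partial_ip+\partial_iq+O(t^{-1})\,p+O(t^{d-2}).
\end{equation}

\textsc{Passing to the asymptotes.} Fix $v$ and put $s=1/t$. The point $sp(v)+q(v)$ has coordinates $(t,v^*)$ with $v^*=v+O(t^{d-1})$. By \eqref{FIELD}, at this point the field $X_{\alpha_i(v)}$ equals $\partial_{v_i}$ plus a combination of $\partial_\tau$ and of the $\partial_{v_j}$ with coefficients $O(t^{d-1})$. So \eqref{EST} gives
$$V(sp+q)\,\alpha_i=s\,\partial_ip+\partial_iq+O(s)\,p+O(s^{2-d}),$$
where $p,q,\alpha_i$ are evaluated at $v$. The left side is a polynomial in $s$, and $s^{2-d}\to0$. Therefore we have exactly
$$V(sp+q)\,\alpha_i=s\,\partial_ip+\partial_iq+b_i(s,v)\,p,$$
where $b_i$ is affine in $s$ and analytic in $v$.

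\textsc{Removing the $b_i$.} For large $s$, use $(s,v)$ as new coordinates of the point $m=sp+q$, and let $\omega=ds-\sum b_i\,dv_i$. The last equality reads $V^{-1}dm=d\theta_0+(V^{-1}p)\,\omega$. The form $(V^{-1}p)\,\omega$ is thus closed, and $\omega=0$ is completely integrable. Since the $b_i$ are affine in $s$, its solutions are $s=\xi u_1(v)+u_0(v)$, where $\xi$ is a constant and $u_1>0$. Replacing $(p,q)$ by $(u_1p,\,q+u_0p)$ yields \eqref{LINE}. \hfill$\Box$

\subsection{A linear structure on the set of lines}
\hd{Theorem 3.2.} There exist a real matrix $L$, a vector $\lambda\neq0$ and a rational function $R\neq0$ such that:
\begin{enumerate}
\item With $\LL(m)=L+m\lambda^T$, the matrix $\LL(m)V(m)$ is symmetric for all $m$.
\item If $\<\lambda,p\>=1$ and $m=(\xi-L)p$, then $V(m)(\xi-L^T)^{-1}\lambda=R(\xi)\,p$.
\item For the same $m$ and for $x\perp p$, the vector $V(m)x$ is an affine function of $\xi$.
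\end{enumerate}

\hd{Proof.} Let $m=\xi p+q$ as in Proposition 3.1. For large $\xi$ we have $V^{-1}dm=d\theta_0+\gamma\,d\xi$, with $\gamma=V^{-1}p$. This form is closed, so $\gamma$ depends only on $\xi$. It is a nonzero rational function. By \eqref{LINE} and the symmetry of $V$,
\begin{equation}\label{GAM}\<\gamma(\xi),\xi\,\partial_ip+\partial_iq\>=\<p,\alpha_i\>=0.\end{equation}
Expand $\gamma=c\,\xi^{-e}(\lambda+\lambda_1\xi^{-1}+\cdots)$ with $c\lambda\neq0$. The first two terms of \eqref{GAM} show that $\<\lambda,p\>$ and $\<\lambda_1,p\>+\<\lambda,q\>$ are constant. The first constant is not zero, because $p$ and the $\partial_ip$ form a basis. We scale $\lambda$ to make it $1$. Thus $p$ runs through an open subset of the hyperplane $\<\lambda,p\>=1$. Equation \eqref{LINE} is invariant under changes of the coordinates $v$, so we may assume that $p$ is affine in $v$. Then $\<\lambda,q\>$ is affine too.

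We claim that $q$ itself is affine. Differentiating \eqref{LINE} gives, with $\alpha_{ij}=\partial_i\partial_j\theta_0$,
$$V'(m)(V\alpha_j)\,\alpha_i+V\alpha_{ij}=\partial_i\partial_jq.$$
Fix $v,i,j$ and introduce the linear form
$$\Omega_\xi(x)=\<V'(m)(x)\,\alpha_i,\alpha_j\>+\<\alpha_{ij},x\>,$$
which is a \emph{polynomial} in $\xi$. Taking the scalar product of the previous equality with $\alpha_l$, and using \eqref{INT} and \eqref{LINE}, we get
$$\Omega_\xi(\xi\,\partial_lp+\partial_lq)=\<\alpha_l,\partial_i\partial_jq\>.$$
The right side does not depend on $\xi$. Moreover
$$\Omega_\xi(p)=\partial_\xi\<V\alpha_i,\alpha_j\>+\<\alpha_{ij},p\>=\partial_i\<p,\alpha_j\>=0.$$
If $\Omega_\xi$ were not zero, its leading coefficient would vanish on $p$ and on all the $\partial_lp$, which is impossible. Hence $\partial_i\partial_jq$ is orthogonal to all the $\alpha_l$. It is also orthogonal to $\lambda$, so it is zero. This proves the claim.

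An affine map on the hyperplane $\<\lambda,p\>=1$ is the restriction of a linear map. We write $q=-Lp$, so that $m=(\xi-L)p$. Then $(\xi-\LL)p=0$ and $(\xi-\LL)\partial_ip=V\alpha_i$. Thus $V^{-1}(\xi-\LL)$ sends $p$ to $0$ and $\partial_ip$ to $\alpha_i$. This matrix is symmetric, because $\<\alpha_i,p\>=0$ and $\<\alpha_i,\partial_jp\>=-\<\alpha_{ij},p\>$. This gives part 1.

By \eqref{GAM}, the vector $(\xi-L^T)\gamma$ is orthogonal to $\lambda^\perp$. Writing it as $\lambda/R(\xi)$ gives part 2. Part 3 follows from \eqref{LINE}. The three statements have been obtained on open sets. They are rational identities (for part 3, write $x=x'-\<x',p\>\lambda$), so they hold in general. \hfill$\Box$

\section{The simple variance functions of degree $d\geq3$}
\subsection{The classification}
\hd{Theorem 4.1.} Let $V$ be admissible and simple of degree $d\geq3$ on $\R^n$, and let $M$ be a non empty open set on which it is positive definite. Then, after an affinity, $V$ is a Bezout form \eqref{BEZ} with a positive point in $M$. Conversely, every Bezout form having a positive point is admissible and simple.

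\hd{Proof.} The converse is Proposition 2.1, and the case $n=1$ is Example 2.1. Let $n\geq2$, and take $L,\lambda,R$ from Theorem 3.2.

\textsc{The coordinates.} Let $K=\{x;\ \<\lambda,L^jx\>=0\mbox{ for all }j\geq0\}$ and $r=n-\dim K\geq1$. The matrix $\LL(m)$ preserves $K$ and coincides with $L$ on it. Denote by $P_m$ its characteristic polynomial on $\R^n/K$, and put $\chi=P_0$. The formula for the determinant of a rank one perturbation gives
\begin{equation}\label{PHI}
P_m=\chi\,\phi_m,\quad\mbox{where}\quad\phi_m(t)=1-\<\lambda,u(t)\>,\quad u(t)=(t-L)^{-1}m.
\end{equation}
The linear map $m\mapsto P_m-\chi$ has kernel $K$. So $P_m$ runs through all the monic polynomials of degree $r$.

For $m\in M$, the matrix $\LL(m)$ is self-adjoint for the scalar product defined by $V(m)^{-1}$. Hence the roots of $P_m$ are real, and $K$ is the direct sum of the eigenspaces $K_1,\ldots,K_h$ of $L|_K$, with distinct real eigenvalues $\eta_i$.

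Moving the origin to $m^0$ replaces $L$ by $\LL(m^0)$, $\chi$ by $P_{m^0}$ and $R$ by $R/\phi_{m^0}$, and Theorem 3.2 remains true. So we may assume that $\chi(\eta_i)\neq0$ for all $i$. Then $K$ has an $L$-invariant complement. If $z_i$ is the component of $m$ in $K_i$, then $(P,z_1,\ldots,z_h)$, with $P=P_m$, is a system of affine coordinates.

We work in a small ball of $M$ where the roots $\xi_j$ of $P$ are simple and avoid the eigenvalues of $L$ and the poles of $R$. Let $\epsilon_i$ be the sign of $P(\eta_i)$ there. The resolvent identity gives
\begin{equation}\label{RES}\<\lambda,(t-L)^{-1}u(\xi_j)\>=\frac{\phi_m(t)}{t-\xi_j}.\end{equation}
In other words, the derivative of $P_m(X)$ in the direction $u(\xi_j)$ is $-P(X)/(X-\xi_j)$. With the notation of Section 2, we thus have $u(\xi_j)=w(\xi_j)=p_j$.

\textsc{Separation of the variables.} The eigenspaces of $\LL(m)$ are the lines $\R p_j$ and the $K_i$. They are orthogonal for $V^{-1}$, so that
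$$V=\sum_jA_j\,p_jp_j^T+\diag(0,\Gamma_1,\ldots,\Gamma_h),$$
with $A_j>0$ and $\Gamma_i$ positive definite. The linear form $x\mapsto\<\lambda,(\xi_j-L)^{-1}x\>$ vanishes on $K$. By \eqref{RES}, its value on $p_l$ is $\delta_{jl}P'(\xi_j)/\chi(\xi_j)$. Part 2 of Theorem 3.2, with $p=p_j$, therefore gives $A_j=f(\xi_j)/P'(\xi_j)$, where $f=\chi R$. It also shows that $f$ is a polynomial, since $\chi(\xi)(\xi-L^T)^{-1}\lambda$ is one by \eqref{PHI}.

By orthogonality, the $i$th block of $d\theta=V^{-1}dm$ is $s_i\Gamma_i^{-1}dy_i$. This form is closed, so its coefficients depend only on $y_i$. Hence $\Gamma_i=s_iV_i(y_i)$, where $V_i$ is positive definite and satisfies \eqref{INT}. We have obtained \eqref{SEP}.

\textsc{The blocks.} The matrix
$$V-[t^{-1}]\frac fP\,ww^T=\diag\big(0,s_1V_1(y_1),\ldots,s_hV_h(y_h)\big)-\sum_i\mathrm{Res}_{t=\eta_i}\frac fP\,ww^T$$
is a polynomial in $m$. The coefficient of $X^{r-1}$ in $w(t)$ is $-1$. The corresponding row of this matrix has $f(\eta_i)z_i^T/P(\eta_i)$ as its $i$th block, which forces $f(\eta_i)=0$. The $i$th diagonal block is then
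$$s_i\big(V_i(y_i)-\epsilon_if'(\eta_i)\,y_iy_i^T\big).$$
It is a polynomial in $(s_i,z_i)$, homogeneous of degree one, so it equals $B_i(z_i)+s_iC_i$. This proves \eqref{BEZ}. The estimate at the end of the proof of Proposition 2.1 shows that $\deg f=r+d-1$. \hfill$\Box$

\subsection{The role of the Casalis families}
Let $m^0=(P^0,z^0_1,\ldots,z^0_h)$ be a positive point of a Bezout form $V$. Call $V_0$ the Bezout form on $\R^r$ with the same $f$ and with $h=0$. Normalize $\theta_i$ and $k_i$ so that they vanish at $m^0$.

\hd{Theorem 4.2.} $V$ is a variance function near $m^0$ if and only if the two following conditions hold.
\begin{enumerate}
\item $V_0$ is a variance function near $P^0$. Denote by $\mu_0$ the member of its family with mean $P^0$.
\item For $\mu_0$-almost all $Q$ and for all $i$, the function $\exp(\epsilon_iQ(\eta_i)k_i)$ is, near $0$, the Laplace transform of a probability.
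\end{enumerate}
In this case the member with mean $m^0$ is the law of $(Q,Z_1,\ldots,Z_h)$, where $Q$ has law $\mu_0$ and, given $Q$, the $Z_i$ are independent with these Laplace transforms.

\hd{Proof.} Start the integrals in \eqref{CUM} at the roots of $P^0$, and write $\theta=(\theta',\theta_1,\ldots,\theta_h)$. Let $\tilde\theta$ and $k_0$ be the functions given by \eqref{CUM} for $V_0$. Comparing the two formulas, we get for all $Q$
$$\<\theta',Q\>+\sum_i\epsilon_iQ(\eta_i)k_i(\theta_i)-k(\theta)=\<\tilde\theta,Q\>-k_0(\tilde\theta).$$
In particular $k(\theta',0)=k_0(\theta')$, so that condition 1 is necessary. If it holds, then near $0$
$$e^{k(\theta)}=\int\exp\Big(\<\theta',Q\>+\sum_i\epsilon_iQ(\eta_i)k_i(\theta_i)\Big)\mu_0(dQ).$$
Under condition 2 this is the Laplace transform of the announced mixture.

Conversely, let $e^k$ be the Laplace transform of $(Q,Z_1,\ldots,Z_h)$. Uniqueness of Laplace transforms in $\theta'$ gives, for each small $(\theta_1,\ldots,\theta_h)$,
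$$\mathbb{E}\big(e^{\sum\<\theta_i,Z_i\>}\,\big|\,Q\big)=e^{\sum\epsilon_iQ(\eta_i)k_i(\theta_i)}\quad\mbox{almost surely}.$$
Using a countable dense set of parameters and the continuity of Laplace transforms, we obtain condition 2. \hfill$\Box$

\hd{Comment.} Thus $Q$ is a cut in the sense of \cite{BN}. Since $\epsilon_iQ(\eta_i)$ has a positive mean, some positive multiple of $k_i$ is a cumulant function. Therefore each block of a true variance function belongs, up to a Jorgensen transformation, to one of the $2n_i+4$ types of \cite{C2}.

\subsection{The action of $G$ beyond degree three}
Recall from \cite{HL} that $g=\left[\begin{array}{cc}A&b\\c^T&\delta\end{array}\right]\in G$ acts through $h_g(m)=(Am+b)/(c^Tm+\delta)$ and
$$T_g(V)(m)=(c^Tm+\delta)^{-1}\,h_g'(m)^{-1}\,V(h_g(m))\,(h_g'(m)^T)^{-1}.$$

\hd{Proposition 4.3.} Let $n\geq2$, and let $V$ be admissible and simple of degree $d\geq4$. If $T_g(V)$ is a polynomial, then $c=0$.

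\hd{Proof.} Along the lines of Section 3 we have $V\alpha_i\sim\xi\,\partial_ip$ and $V\lambda\sim\xi^da(p)\,p$. So $\det V$ has degree $n+d-1>n+2$. Since $\det h_g'=\det g\,(c^Tm+\delta)^{-n-1}$, we have
$$\det T_g(V)(m)=(\det g)^{-2}(c^Tm+\delta)^{n+2}\det V(h_g(m)).$$
If $c\neq0$, this has a pole along $c^Tm+\delta=0$. \hfill$\Box$

\section{The simple families concentrated on $\N^n$}
\subsection{Their variance functions}
We call \emph{counting family} a NEF concentrated on $\N^n$ which charges $0,e_1,\ldots,e_n$. These are the families of \cite[Theorem 6.2]{HL}. For such a family, $k$ is an analytic function of $z=(e^{\theta_1},\ldots,e^{\theta_n})$ near $0$, and $m_i=z_i\,\partial k/\partial z_i$ is $z_i$ times a function which does not vanish at $0$. So $z\mapsto m$ is a local analytic diffeomorphism. From $V_{ij}=\delta_{ij}m_i+z_iz_j\,\partial^2k/\partial z_i\partial z_j$ we get
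\begin{equation}\label{W}V_{ij}(m)=\delta_{ij}m_i+m_im_jW_{ij}(m),\end{equation}
where $W$ is analytic at $0$. If $V$ is a polynomial, so is $W$.

Given a real polynomial $R$ and $\eta\in\R^n$, put $L=\diag(\eta)$ and $\lambda_i=R(\eta_i)$. With $u$ and $\phi_m$ as in \eqref{PHI}, define
\begin{equation}\label{VR}V_{R,\eta}(m)=\diag(m)+[t^{-1}]\,\frac{R(t)}{\phi_m(t)}\,u(t)u(t)^T.\end{equation}
Expanding $1/\phi_m$ as a geometric series gives formula \eqref{DD}. If $\deg R=d-1\geq1$ and $\lambda\neq0$, then $V_{R,\eta}$ is simple of degree $d$, with $a(m)$ proportional to $\<\lambda,m\>^{d-2}$.

\hd{Theorem 5.1.}
\begin{enumerate}
\item $V_{R,\eta}$ is admissible for all $R$ and $\eta$.
\item If the variance function of a counting family is a simple polynomial, or if $n=1$ and it is any polynomial, then it equals $V_{R,\eta}$ for some $R$ and $\eta$.
\end{enumerate}

\hd{Proof.} 1) Suppose first that the $\eta_i$ are distinct and that no $\lambda_i$ is zero. With $\chi=\prod(t-\eta_i)$, the map $m\mapsto P=\chi\phi_m$ is an affine bijection onto the monic polynomials of degree $n$. The residue at $\eta_i$ in \eqref{VR} is $-m_ie_ie_i^T$, so only the residues at the roots of $P$ remain. By \eqref{RES} and \eqref{SEP}, $V_{R,\eta}$ is the Bezout form with $r=n$ and $f=\chi R$. So it satisfies \eqref{INT}. This identity is polynomial in $(R,\eta)$, hence always true. Finally $V_{R,\eta}(m)$ is positive definite for small $m\in(0,\infty)^n$.

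2) We use \eqref{W}. For $n=1$ take $\eta=0$ and $R(t)=1+tW_{11}(t)$. For $d=2$ we have $V=\diag(m)+amm^T$, and we take $R(t)=at$.

Otherwise apply Theorem 3.2. The linear part $L\,\diag(m)$ of $\LL V$ is symmetric, so $L=\diag(\eta)$ for some $\eta$. With $m_i=(\xi-\eta_i)p_i$, the $i$th coordinate of part 2 reads, for $p_i\neq0$,
$$R(\xi)=\lambda_i+(\xi-\eta_i)\sum_jW_{ij}(m)\lambda_jp_j.$$
Thus $R$ is a polynomial and $R(\eta_i)=\lambda_i$.

We check that $V_{R,\eta}$ also satisfies parts 2 and 3 of Theorem 3.2. For $m=(\xi-L)p$ with $\<\lambda,p\>=1$, we have
$$u(t)=p+(\xi-t)(t-L)^{-1}p,\qquad\phi_m(t)=(t-\xi)\<\lambda,(t-L)^{-1}p\>.$$
If $x\perp p$, then $\<x,u(t)\>/\phi_m(t)$ does not depend on $\xi$, which gives part 3. For $\kappa=(\xi-L)^{-1}\lambda$ we have $\<\kappa,u(t)\>=\phi_m(t)/(t-\xi)$, and so
$$V_{R,\eta}(m)\kappa=R(L)p+[t^{-1}]\,R(t)\Big(\frac p{t-\xi}-(t-L)^{-1}p\Big)=R(\xi)p.$$

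Hence $\Delta=V-V_{R,\eta}$ satisfies $\Delta\kappa=0$, and $\Delta x=O(\xi)$ for $x\perp p$. Since $\xi\kappa\to\lambda\notin p^\perp$, we get $\Delta=O(\xi)$ along each of these lines. So $\Delta$ has degree at most one. It vanishes to second order at $0$, and therefore $\Delta=0$. \hfill$\Box$

\subsection{Existence and probabilities}
Let $V=V_{R,\eta}$ and $D=\diag(m)$. By \eqref{W}, $V^{-1}=D^{-1}-(I_n+WD)^{-1}W$. So \eqref{TK} has a solution in which $k$ and the $\theta_i-\log m_i$ are analytic at $m=0$ and vanish there. The $z_i=e^{\theta_i}$ are then analytic coordinates near $0$, and we write
$$k=\sum_{\nu\neq0}c_\nu z^\nu,\qquad e^k=\sum_{\nu\in\N^n}\mu_\nu z^\nu.$$
Here $\mu_0=\mu_{e_i}=1$. Thus $V_{R,\eta}$ is the variance function of a counting family if and only if all the $\mu_\nu$ are nonnegative. The next theorem extends to $\N^n$ the counting case of Bar-Lev's theorem \cite{BL,BLR}.

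\hd{Theorem 5.2.} If $R$ and all its derivatives are nonnegative at $\min_i\eta_i$, then $V_{R,\eta}$ is the variance function of an infinitely divisible counting family.

\hd{Proof.} All the derivatives of $R$ are nonnegative on $[\min\eta_i,\infty)$. So the values and the divided differences in \eqref{DD} are nonnegative, and $W$ has nonnegative coefficients. Summing $z_j\,\partial m_i/\partial z_j=V_{ij}(m)$ over $j$ gives, for the coefficients of $z^\nu$,
$$(|\nu|-1)\,[z^\nu]m_i=[z^\nu]\sum_jm_im_jW_{ij}(m).$$
We have $m=z+O(|z|^2)$, and the right side involves only coefficients of $m$ of order less than $|\nu|$. By induction all the coefficients of the $m_i$ are nonnegative. Hence $|\nu|c_\nu=[z^\nu]\sum m_i\geq0$, and $e^{sk}$ has nonnegative coefficients for every $s>0$. \hfill$\Box$

\hd{Proposition 5.3.} Suppose that $R$ is not constant, and that its complex roots $\rho$ are simple and different from the $\eta_i$. Then
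$$\det V_{R,\eta}=m_1\cdots m_n\prod_\rho\phi_m(\rho),\qquad\mu_\nu=[m^\nu]\prod_\rho\phi_m(\rho)^{\frac{\phi_\nu(\rho)}{R'(\rho)}-1}.$$

\hd{Proof.} The formula for the inverse of a rank one perturbation gives
$$(t-\LL)^{-1}\diag(m_i/\lambda_i)=(t-L)^{-1}\diag(m_i/\lambda_i)+uu^T/\phi_m.$$
Multiplying by $R(t)$ and applying $[t^{-1}]$, we get $V_{R,\eta}=R(\LL)\,\diag(m_i/\lambda_i)$. The first formula follows, since $\det(\rho-\LL)=\phi_m(\rho)\det(\rho-L)$.

For the second, we may assume by continuity that the $\eta_i$ are distinct. In \eqref{CUM} we then have
$$\frac{Q(t)}{f(t)}=\frac{\phi_x(t)}{R(t)}=\sum_\rho\frac{\phi_x(\rho)}{R'(\rho)(t-\rho)}-\sum_i\frac{x_i}{t-\eta_i}.$$
Now $P(\eta_i)$ is proportional to $m_i$, and $P(\rho)$ to $\phi_m(\rho)$. Integrating and taking $x=\nu$ gives
$$e^kz^{-\nu}=m^{-\nu}\prod_\rho\phi_m(\rho)^{\phi_\nu(\rho)/R'(\rho)}.$$
It remains to change variables from $z$ to $m$ in the Cauchy integral for $\mu_\nu$, as in the Lagrange formula of Good \cite{Good}, using $\prod dz_i/z_i=dm/\det V$. \hfill$\Box$

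\hd{Example 5.1.} \textsc{A quartic family on $\N^2$.} Take $R=t^3$ and $\eta=(1,2)$. With $s=m_1+8m_2$, Theorem 5.2 shows that the following is a variance function:
\begin{eqnarray*}
V_{11}&=&m_1+m_1^2\,(3+3m_1+32m_2+s^2),\\
V_{12}&=&m_1m_2\,(7+4m_1+40m_2+s^2),\\
V_{22}&=&m_2+m_2^2\,(12+5m_1+48m_2+s^2).
\end{eqnarray*}
In comparison, $R=t$ gives the negative multinomial family. The choice $R=t^2$ gives $(I_n+m\eta^T)\diag(m)(I_n+\eta m^T)$, which lies in the $G$-orbit of the Poisson family.

\hd{Comments.} 1) No affine image of a simple family is a product, since $a(m)mm^T$ is not block diagonal in any basis.

2) Let $n\geq2$ and $d\geq4$. Take distinct positive $\eta_i$, and a monic $R$ with $d-1$ distinct negative roots. Theorem 5.2 applies. The zero set of $\det V_{R,\eta}$ consists of the hyperplanes $P(\rho)=0$, where $\rho$ runs through the $n+d-1$ roots of $f=\chi R$. With the hyperplane at infinity, they are at least $n+3$ points of a rational normal curve in the dual projective space, and they determine this curve \cite[Theorem 1.18]{Har}. By Proposition 4.3, two of these families can be in the same $G$-orbit only if their sets of roots differ by an affinity of the line. So their orbits depend on $n+d-3$ parameters, whereas the class of \cite{HL} has only $n+3$ orbits.

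\section{The counting families with a square free determinant}
\subsection{Logarithmic matrices}
In this section $\<b,m\>=b^Tm$ is bilinear on $\C^n$. A polynomial symmetric matrix $V$ on $\C^n$, with $\det V\not\equiv0$, is called \emph{logarithmic} if
\begin{equation}\label{LOG}V^{-1}=\sum_{j=1}^Nc_j\,\frac{b_jb_j^T}{\ell_j}+\Phi'',\qquad\ell_j(m)=\<b_j,m\>+a_j,\end{equation}
where $c_j\neq0$, the hyperplanes $H_j=\{\ell_j=0\}$ are distinct, the $b_j$ span $\C^n$, and $\Phi$ is a polynomial.

\hd{Proposition 6.1.} Let $V$ be logarithmic.
\begin{enumerate}
\item If $n\geq2$, then $V$ induces a logarithmic matrix on each $H_j$. Its inverse is the restriction of \eqref{LOG}, without the terms of $H_j$ and of the hyperplanes parallel to $H_j$.
\item $\Phi''=0$.
\end{enumerate}

\hd{Proof.} 1) Since $VV^{-1}$ has no pole, $Vb_j=\ell_jY_j$ with $Y_j$ polynomial. So on $H_j$ the tensor $V$ is tangent to $H_j$. For $x\perp b_j$ we have $x=V(V^{-1}-c_jb_jb_j^T/\ell_j)x$, which identifies the inverse of the induced matrix.

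It remains to see that the traces on $H_j$ of the other hyperplanes are distinct. For $i\neq l$ we have $\ell_l\<b_i,Y_l\>=\ell_i\<b_l,Y_i\>$, so $\<b_i,Y_l\>=0$ on $H_i$. Multiplying $I_n=\sum c_lY_lb_l^T+V\Phi''$ on the left by $b_i^T$ then gives $c_i\<b_i,Y_i\>=1$ on $H_i$. Therefore the hyperplanes through any given point have independent normals, and no two traces coincide.

2) The polynomial $\det V$ vanishes on $H_1$, so $\det V^{-1}\to0$ along a generic ray. This settles the case $n=1$. For $n\geq2$, by induction $\Phi$ is affine on each $H_j$. Suppose that its leading form $\Phi_e$ has degree $e\geq2$. Then $\Phi_e$ is divisible by each $\<b_j,m\>$. Take $n$ of these forms as coordinates. The lexicographically largest monomial $m^\nu$ of $\Phi_e$ has all its exponents positive. Its Hessian determinant has the nonzero coefficient $\pm(e-1)\prod\nu_i$, and gives the largest monomial of $\det\Phi_e''$. Thus $\det\Phi_e''\not\equiv0$, which contradicts $\det V^{-1}\to0$. \hfill$\Box$

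\hd{Proposition 6.2.} Let $V$ be logarithmic on $\C^2$. Suppose that $H_1$ and $H_2$ are parallel, and that the $H_j$ have at least three directions. Then exactly two of the $H_j$ are not parallel to $H_1$.

\hd{Proof.} Choose coordinates $(s,z)$ in which the lines parallel to $H_1$ are given by $D(s)=0$, where $D$ has simple roots. Write the others as $z=z_j(s)$, $1\leq j\leq r$, with $z_j$ affine, and renumber and rescale their coefficients $c_j$ accordingly. Then
$$V^{-1}=\left[\begin{array}{cc}A(s)+S_2&-S_1\\-S_1&S_0\end{array}\right],\qquad S_i=\sum_{j=1}^r\frac{c_j\,(z_j')^i}{z-z_j},$$
where $AD$ is a nonzero polynomial. The polynomial $\det V$ vanishes exactly on the lines, and $\det V^{-1}$ has at most simple poles. Hence, for a constant $C\neq0$,
\begin{equation}\label{PLANE}AS_0+S_0S_2-S_1^2=\frac C{D(s)\prod_j(z-z_j)}.\end{equation}
Let $\pi_l(s)=\sum c_jz_j^l$, and let $l$ be the first index with $\pi_l\not\equiv0$. The coefficients of $z^{-i-1}$ in $S_0,S_1,S_2$ are proportional to $\pi_i,\pi_{i+1}',\pi_{i+2}''$. So, as $z\to\infty$, we have $S_0\sim\pi_lz^{-l-1}$ and $S_0S_2-S_1^2=O(z^{-2l})$.

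Suppose $r\geq3$. On $H_1$ and on $H_2$, the function $1/S_0$ is a polynomial with $r$ zeros, by Proposition 6.1. The affine functions $\pi_0$ and $\pi_1$ thus vanish at two points, and $l\geq2$. The term $AS_0$ then dominates in \eqref{PLANE}. We get $l=r-1$ and $AD\pi_l=C$, so $\pi_l$ is constant and $S_0=\pi_l/\prod(z-z_j)$. Taking residues, $c_j\prod_{i\neq j}(z_j-z_i)$ is constant. So all the $z_j$ have the same slope, and there are only two directions, a contradiction. \hfill$\Box$

\subsection{The product theorem}
A family of nonzero vectors is \emph{decomposable} if it has a partition into two non empty parts whose spans meet only in $0$.

\hd{Proposition 6.3.} If $V$ is logarithmic, $n\geq2$ and $(b_j)$ is indecomposable, then $V$ is simple.

\hd{Proof.} \textsc{Choice of a hyperplane.} We claim that there is an index $j$ such that $b_j$ is parallel to no other vector, and the other vectors are indecomposable modulo $b_j$.

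Suppose first that $b_1$ and $b_2$ are parallel. In an indecomposable family any two vectors lie in a minimal dependent set. So $b_1$ lies in such a set with at least three elements. We can therefore find $n-2$ independent vectors $b_i$ modulo which $b_1$ and two other vectors have three distinct directions. Apply Proposition 6.2 to the plane where the corresponding $H_i$ meet. All the vectors but two, say $b_3$ and $b_4$, lie in a hyperplane $U$, and $b_3,b_4$ are not parallel and are outside $U$. If the family decomposed modulo $b_3$, the part not containing $b_4$ would split off from the whole family, since $U\cap\C b_3=\{0\}$. So $j=3$ is suitable.

Suppose now that no two vectors are parallel. In this case the claim is a known fact on matroids (compare \cite{Mur}), which we prove for completeness. If it fails, choose $j$ and a decomposition $S\cup T$ modulo $b_j$ with $S$ as small as possible. The family $T\cup\{b_j\}$ is indecomposable, for otherwise a part of $T$ would split off from the whole family. Take $b_i\in S$. It is not in the span of $T\cup\{b_j\}$, since it is not parallel to $b_j$. So $T\cup\{b_j\}$ remains indecomposable modulo $b_i$, and lies on one side of any decomposition modulo $b_i$. The other side is contained in $S\setminus\{b_i\}$, a contradiction.

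\textsc{The matrix at infinity.} We have $V^{-1}(sm)=J(m)/s+O(s^{-2})$, where
$$J(m)=\sum_jc_j\,b_jb_j^T/\<b_j,m\>.$$
We show by induction, starting from the trivial case $n=1$, that the generic rank of $J$ is at least $n-1$. Take $j$ as in the claim. At a generic point of $b_j^\perp$ only the $j$th term has a pole. The sum of the others restricts on $b_j^\perp$ to the matrix $J$ of the hyperplane $H_j$. By induction it is nondegenerate on a subspace of dimension $n-2$. Add to this subspace a vector outside $b_j^\perp$. The determinant of $J$ on the resulting space has a pole, so it is not zero.

Next, $J(m)m=\sum c_jb_j=0$. Indeed, let $b_1,\ldots,b_n$ be a basis, with dual basis $(x_i)$. Restrict $V$ to the line where the $H_j$ with $j\leq n$, $j\neq i$, meet. At least two hyperplanes cross this line, since $b_i$ does not split off. So the restriction is a polynomial of degree at least two, and the residues $c_j\<b_j,x_i\>$ of its inverse have sum zero.

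Thus the kernel of $J(m)$ is $\C m$ for generic $m$. Since $J$ is singular, $VV^{-1}=I_n$ forces $V$ to have degree at least two, and its leading term to annihilate $J$. This term is symmetric, so it equals $a(m)mm^T$. Finally $a$ is a polynomial, because $am_1^2$ and $am_2^2$ are. \hfill$\Box$

\hd{Theorem 6.4.} Let $F$ be a counting family on $\N^n$ whose variance function $V$ is a polynomial of any degree. If $\det V$ has no multiple factor, then, after a permutation of the coordinates, $F$ is a product of counting families with variance functions of the form $V_{R,\eta}$.

\hd{Proof.} Let $\{\varphi=0\}$ be an irreducible component of $\{\det V=0\}$ in $\C^n$. The components of $V^{-1}dm$ are closed forms with at most simple poles along it, so their residues are constant. Hence $V^{-1}-b\,(\nabla\varphi)^T/\varphi$ is regular at its generic points, for some constant vector $b$. We have $b\neq0$, since $\det V^{-1}$ has a pole. By symmetry $\nabla\varphi$ is parallel to $b$ on the component, which is therefore a hyperplane. After subtracting all these polar parts from $V^{-1}$, we are left with a symmetric polynomial matrix whose rows are closed forms, that is, with a Hessian $\Phi''$. By \eqref{W} the coordinate hyperplanes are among the $H_j$. So $V$ is logarithmic, and $\Phi''=0$.

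Split $(b_j)$ into indecomposable parts whose spans are in direct sum. Each $e_i$ is a multiple of some $b_j$, so these spans are coordinate subspaces. By \eqref{LOG}, $V$ is block diagonal and each block depends only on its own variables. Thus $F$ is the product of the corresponding marginal families, which are counting families. The blocks of size at least two are simple by Proposition 6.3, and Theorem 5.1 applies to every block. \hfill$\Box$

\section{Conclusion}
The main points of the paper are the following.
\begin{itemize}
\item In every degree $d\geq3$, the simple admissible functions are, up to an affinity, the Bezout forms with a positive point (Theorem 4.1). Their existence as variance functions reduces to the case $h=0$ and to the Casalis families (Theorem 4.2).
\item The counting families with a simple variance function are given by \eqref{DD}. Those with a polynomial variance function and a square free determinant are products of families \eqref{DD} (Theorems 5.1 and 6.4).
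\item Formula \eqref{DD} yields indecomposable infinitely divisible families in every dimension and every degree $d\geq2$ (Theorem 5.2).
\end{itemize}
Two questions are left unanswered. The first is to find all the pairs $(R,\eta)$ for which the $\mu_\nu$ are nonnegative, since Theorem 5.2 gives only a sufficient condition. The second is whether Theorem 6.4 remains true when $\det V$ has multiple factors.

\end{document}
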